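\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Waterfilling for Systematic MDS Codes:\\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akta\c{s}, Joshi, Kadhe, Kazemi, and Soljanin showed that the service rate
region of a systematic $[n,k]$ MDS code with $n\ge 2k$, stored on servers of
equal capacity, is described by one inequality and is achieved by waterfilling
with vanishing step size. Their proof computes the trajectory of the algorithm
phase by phase. We replace that computation with one invariant: the $k$
smallest loads always lie within one step of each other. The proof takes a few
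lines and applies to every step size and every way of breaking ties, with an
error smaller than the step. For the same systems, a small extension gives the
region in closed form for all $n\ge k$. It also shows that, when the capacity
is an integer, every achievable integer demand vector has an integral
allocation.
\end{abstract}

\section{Introduction}

A coded storage system can answer a request for a popular object without using
the server that holds it, by decoding the object from other servers. The
\emph{service rate region} is the set of demand vectors that can be met in this
way with no server overloaded. Suppose that $k$ objects are stored on $n$
servers of capacity $\mu$ with a systematic maximum-distance-separable (MDS)
code. The main theorem of Akta\c{s} et al.\ \cite[Theorems~1 and~2]{AJKKS}
states that, when $n-k\ge k$, the region consists of the nonnegative vectors
$(\lambda_1,\dots,\lambda_k)$ with
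\begin{equation}
\sum_{i=1}^k\Bigl(\min(\lambda_i,\mu)+k(\lambda_i-\mu)^+\Bigr)\le n\mu ,
\label{eq:bound}
\end{equation}
and that all of it is achieved by \emph{waterfilling}. This algorithm sends
each object's requests to its own server as far as capacity allows. It then
sends the overflow, in small steps, to the $k$ least-loaded servers.

We give a shorter proof of this theorem, including its assertion about the
algorithm. Inequality \eqref{eq:bound} keeps the \emph{average} load at most
$\mu$. The algorithm can therefore be forced onto a full server only if some
other server has been left far behind. We show that a server that does not
start behind never falls behind.

\vspace{0.1cm}\noindent\textbf{Motivating Example.}
Store $(a,\,b,\,a+b,\,a-b)$ over $\mathbb{F}_3$ on four servers of capacity
$\mu=4$. The demand $(\lambda_a,\lambda_b)=(9,2)$ meets \eqref{eq:bound} with
equality and leaves five units of overflow. With unit steps, one run of
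waterfilling produces the loads
\[
(4,2,0,0)\to(4,2,1,1)\to(4,2,2,2)\to(4,3,3,2)\to(4,4,3,3)\to(4,4,4,4).
\]
In each state the two smallest loads differ by at most one step. This property
and the total load are all that our proof keeps track of.

\vspace{0.1cm}\noindent\textbf{Related Previous Work.}
The algorithm and the theorem first appeared in \cite{Allerton}. The proof
there and in \cite{AJKKS} sorts the demands and follows $k$ phases, in each of
which traffic is spread uniformly over a set of tied servers. It then adds the
rates of the phases in a telescoping sum. The case $n-k<k$ is handled by
separate arguments \cite[Lemmas~1 and~2]{AJKKS}, which do not give a formula
for the region. The second of these notes that no capacity is wasted once the
unsaturated servers are level and number at least $k$. That observation is the
closest precursor of our invariant.

Alfarano et al.\ \cite{AKRS} use the theorem to study the geometry of the
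region. Ly and Soljanin \cite{LS} rederive the region, and generalize it to
partly systematic generator matrices, through a theory of greedy fractional
matchings in hypergraphs. Yadav et al.\ \cite{YCB} determine certain maximum
sum rates, and report that the complete region is not known in general for
$n\le 2k-2$.

Our approach also owes ideas to scheduling theory. If the spare capacities of
the servers are read as jobs to be run on $k$ machines, waterfilling becomes
the rule of longest remaining processing time first, whose optimality for
preemptive makespan is classical \cite{MC}, \cite[Ch.~5]{Pinedo}. In that
reading, condition \eqref{eq:general} below is the packing condition given by
McNaughton's theorem \cite{McN} or, for integers, by the Gale--Ryser theorem
\cite{Gale,Ryser}. Comparing a greedy choice with the average load is familiar
from Graham's analysis of list scheduling \cite{Graham}. Our proofs do not
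rely on any of the results cited here.

\vspace{0.1cm}\noindent\textbf{Goals and Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:wf} defines the
algorithm, and Section~\ref{sec:main} proves the theorem of \cite{AJKKS}. A
reader who wants only that proof can stop there. Sections~\ref{sec:all}
and~\ref{sec:int} extend the argument to all lengths and to integral
allocations, and Section~\ref{sec:end} concludes. The results of \cite{AJKKS}
on other families of codes are not treated here.

\section{Distributed Service Model}
\label{sec:model}

We work in the model of \cite{AJKKS}, and write $[n]=\{1,\dots,n\}$ and
$x^+=\max(x,0)$.

\subsection{Data Storage Model}

Let $1\le k\le n$. The servers correspond to the columns of a $k\times n$
matrix over a finite field. The matrix is \emph{systematic}, so its first $k$
columns are the unit vectors $\mathbf e_1,\dots,\mathbf e_k$. It is also
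\emph{MDS}, so every $k$ columns are linearly independent. Servers
$k+1,\dots,n$ are the \emph{parity} servers.

A \emph{recovery set} for object $i$ is a minimal set of servers whose columns
have $\mathbf e_i$ in their span. The recovery sets are $\{i\}$ and the
$k$-subsets of $[n]\setminus\{i\}$. Indeed, any $k$ columns span the whole
space, while fewer than $k$ columns other than column $i$ stay independent
when $\mathbf e_i$ is adjoined.

\subsection{Data Access Model}

Each server has capacity $\mu>0$, and object $i$ is requested at a real rate
$\lambda_i\ge0$. An \emph{allocation} gives a rate $\lambda_{i,R}\ge0$ to each
recovery set $R$ of each object $i$. The \emph{load} of server $j$ is
$\sum_i\sum_{R\ni j}\lambda_{i,R}$.

\begin{definition}
An allocation is \emph{valid} for
$\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ if
$\sum_R\lambda_{i,R}=\lambda_i$ for each $i$ and every load is at most $\mu$.
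The vector $\boldsymbol\lambda$ is \emph{achievable} if it has a valid
allocation. The achievable vectors form the \emph{service rate region}.
\end{definition}

Throughout, put
\[
s_j=\begin{cases}\min(\lambda_j,\mu),& j\le k,\\ 0,& j>k,\end{cases}
\qquad\qquad
T=\sum_{i=1}^k(\lambda_i-s_i)=\sum_{i=1}^k(\lambda_i-\mu)^+ .
\]
We call $T$ the \emph{overflow}. In this notation, \eqref{eq:bound} reads
$\sum_j s_j+kT\le n\mu$.

\section{Service Rate Region Using Waterfilling}
\label{sec:wf}

\begin{definition}[Waterfilling \cite{AJKKS}]
\label{def:wf}
Fix a step size $\epsilon>0$.
\begin{enumerate}
\item Assign rate $s_i$ of each object $i$ to $\{i\}$, so that server $j$ has
load $s_j$.
\item Perform $\lfloor T/\epsilon\rfloor$ \emph{rounds}. In each round, select
$k$ least-loaded servers, breaking ties in any way, and assign $\epsilon$ of
the remaining overflow to this set. Each selected load grows by $\epsilon$.
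\end{enumerate}
A server is \emph{saturated} if its load is at least $\mu$. We say that
\emph{waterfilling serves} $\boldsymbol\lambda$ if, for every $\epsilon>0$ and
every way of breaking ties, no round selects a server that is already
saturated.
\end{definition}

This property gives achievability in the sense of \cite{Allerton,AJKKS}, where
the step is taken to be infinitesimal. Suppose that waterfilling serves
$\boldsymbol\lambda$. An object with overflow has a saturated server of its
own, so every selected set is a recovery set for it. The rule in \cite{AJKKS}
that halts the algorithm when all servers are saturated never prevents one of
these rounds. At the end, less than $\epsilon$ of the demand is unassigned and
every load is below $\mu+\epsilon$. The allocations are bounded, so they have
limit points as $\epsilon\to0$, and every limit point is valid for
$\boldsymbol\lambda$.

\subsection{Service Rate Region for MDS Codes with $n-k\ge k$}
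\label{sec:main}

The converse is the capacity count of \cite{AJKKS}, which we include for
completeness.

\begin{theorem}
\label{thm:converse}
In a systematic $[n,k]$ MDS system, every achievable $\boldsymbol\lambda$
satisfies \eqref{eq:bound}.
\end{theorem}

\begin{proof}
A valid allocation sends some rate $x_i\le s_i$ of object $i$ to $\{i\}$, and
the rest to sets of size $k$. The object thus contributes
$x_i+k(\lambda_i-x_i)\ge s_i+k(\lambda_i-s_i)$ to the total load. These
contributions add up to at most $n\mu$.
\end{proof}

For achievability, define the \emph{level} $h$ of a round to be the $k$-th
smallest load at its start, that is, the largest load among the servers it
selects. A server \emph{lags} in the round if its load at the start is below
$h-\epsilon$.

\begin{lemma}
\label{lem:lag}
A server that does not lag in a round of level $h$ ends that round with load
at least $h$, and does not lag in the next round.
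\end{lemma}

\begin{proof}
If the server is selected, it gains $\epsilon$ and so reaches at least $h$. If
not, its load was at least $h$ already. The $k$ selected servers end with
loads at most $h+\epsilon$, so the next level $h'$ satisfies
$h'-\epsilon\le h$.
\end{proof}

\begin{theorem}
\label{thm:main}
In a systematic $[n,k]$ MDS system with $n-k\ge k$, waterfilling serves every
$\boldsymbol\lambda\ge0$ that satisfies \eqref{eq:bound}. Hence
\eqref{eq:bound} describes the service rate region, and waterfilling is
optimal.
\end{theorem}

\begin{proof}
At least $k$ parity servers start with load $0$, so the first round has level
$0$ and no server lags in it. By Lemma~\ref{lem:lag}, no server ever lags.
After a round of level $h$, all loads are therefore at least $h$, and one of
them is $h+\epsilon$. Thus
\[
nh\;<\;\text{total load}\;\le\;\sum_{j}s_j+kT\;\le\;n\mu .
\]
So $h<\mu$, and the round selected no saturated server.
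\end{proof}

\subsection{Service Rate Region for MDS Codes of Any Length}
\label{sec:all}

If $n-k<k$, some servers may lag at the start. Lemma~\ref{lem:lag} still
holds, and we apply the same count to the servers that do not lag.

\begin{theorem}
\label{thm:all}
For a systematic $[n,k]$ MDS system with $n\ge k$ and a demand vector
$\boldsymbol\lambda\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The vector $\boldsymbol\lambda$ is achievable.
\item[(b)] The overflow $T$ satisfies
\begin{equation}
\sum_{j=1}^n\min(\mu-s_j,\,T)\;\ge\;kT .
\label{eq:general}
\end{equation}
\item[(c)] Waterfilling serves $\boldsymbol\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
The left side of \eqref{eq:general} is the minimum of
$|J|\,T+\sum_{j\notin J}(\mu-s_j)$ over all $J\subseteq[n]$, and this minimum
is attained at $J^*=\{j:\mu-s_j>T\}$. So (b) says that
\begin{equation}
\sum_{j\notin J}s_j+(k-|J|)\,T\;\le\;(n-|J|)\,\mu
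\label{eq:J}
\end{equation}
holds for every $J$, or equivalently for $J=J^*$.

(a)$\Rightarrow$(b). Take $J=J^*$ and $r=k-|J|$. If $r\le0$, then \eqref{eq:J}
follows from $s_j\le\mu$. Let $r\ge1$, and fix a valid allocation. An object
$i\notin J$ sends some rate $x_i\le s_i$ to $\{i\}$. It sends the rest to sets
of size $k$, each with at least $r$ servers outside $J$. Its contribution to
the load outside $J$ is thus at least
\[
x_i+r(\lambda_i-x_i)\;\ge\; s_i+r(\lambda_i-s_i).
\]
An object $i\in J$ has $s_i<\mu$ and hence no overflow. Summing over
$i\in[k]\setminus J$ therefore gives \eqref{eq:J}.

(b)$\Rightarrow$(c). Fix a round, let $h$ be its level, and let $J$ be the set
of servers that lag in it. A lagging server lies strictly below the level, so
it is selected, and $|J|<k$. By Lemma~\ref{lem:lag}, the servers of $J$ lagged
in all earlier rounds too. Every round up to and including this one has
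therefore added exactly $(k-|J|)\epsilon$ to the load outside $J$. After this
round, Lemma~\ref{lem:lag} shows that all loads outside $J$ are at least $h$,
and one of them is $h+\epsilon$. By \eqref{eq:J},
\[
(n-|J|)\,h\;<\;\text{load outside }J\;\le\;
\sum_{j\notin J}s_j+(k-|J|)\,T\;\le\;(n-|J|)\,\mu .
\]
So $h<\mu$.

(c)$\Rightarrow$(a). This was shown after Definition~\ref{def:wf}.
\end{proof}

For example, take the code $(a,b,a+b)$ with $\mu=1$. The demand $(3/2,1)$
satisfies \eqref{eq:bound}. It is not achievable, since the left side of
\eqref{eq:general} is $1/2$ and the right side is $1$.

\subsection{Integral Service Rate Region}
\label{sec:int}

Akta\c{s} et al.\ ask whether an achievable integer demand vector always has a
valid allocation with integer entries \cite[Sec.~VIII-B]{AJKKS}. Because our
argument allows steps of any size, it answers this question for systematic MDS
systems.

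\begin{corollary}
In a systematic $[n,k]$ MDS system with integer capacity $\mu$, every
achievable integer vector $\boldsymbol\lambda$ has a valid allocation with
integer entries.
\end{corollary}

\begin{proof}
Run waterfilling with $\epsilon=1$, taking each unit of overflow from a single
object. The $T$ rounds assign all of the overflow, and by
Theorem~\ref{thm:all} none of them selects a saturated server. The final loads
are integers below $\mu+1$, so they are at most $\mu$.
\end{proof}

\section{Concluding Remarks}
\label{sec:end}

For systematic MDS codes with $n-k\ge k$, the optimality of waterfilling
follows from Lemma~\ref{lem:lag} and one comparison with the total load. The
demands need not be sorted, the run need not be divided into phases, and the
rate sent to any particular set of servers need not be computed. The
hypothesis $n-k\ge k$ serves only to ensure that no server lags initially,
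which is why the argument extends to all lengths.

The proof does depend on the freedom to select any $k$ unsaturated servers.
Locally recoverable codes do not offer this freedom, so the argument does not
decide whether the waterfilling algorithm proposed for them in \cite{AJKKS} is
optimal.

\end{document}
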